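\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Distribution-Free Operating Characteristics and Minimal Sample Sizes for Control-Inspection Schemes Under Dependent Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a control-inspection scheme a lot is examined at delivery and again at later times, with the help of an additional sample that is shifted by an unknown amount. Steland (2014) approximated the operating characteristic of a two-stage scheme for a fixed distribution with four moments, when the additional sample is much larger than the others. We construct plans, for any number of stages, whose operating characteristic has a Gaussian approximation uniformly over all distributions, all forms of dependence between repeated measurements and within batches, all quality levels and all sizes of the additional sample. For samples of size $n$ the error is of order $n^{-1/2}$, up to a factor that may grow arbitrarily slowly. This yields exactly valid plans. Under a non-degeneracy condition we also determine the smallest sample sizes that valid plans can have asymptotically, stage by stage, and show that the same plans attain them.
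\end{abstract}

\section{Introduction}

An acceptance sampling plan has to separate good lots from bad ones, with prescribed risks and as few measurements as possible. Let a quality measurement have the distribution function $F$, and call an item non-conforming if its measurement does not exceed a limit $\tau$. The quality of the lot is $p=F(\tau)$. Given limits $0<AQL<RQL<1$, lots with $p\le AQL$ should be accepted and lots with $p\ge RQL$ rejected. The difficulty of the problem is governed by
\[
 \delta=RQL-AQL ,
\]
and the sample sizes are typically of order $\delta^{-2}$.

We study the setting of \citet{St14}. The lot is controlled at delivery and inspected later, preferably by remeasuring the same items. Nothing is known about the shape of $F$, but there are $m$ additional measurements from the production line, whose law is a translate of $F$. The main result of that paper, its Theorem~3, approximates the operating characteristic (OC) of a two-stage $t$-type rule by a bivariate normal integral. It is a limit theorem for a fixed distribution and a fixed $p$, without a rate. It needs a fourth moment, a $\sqrt m$-consistent quantile estimator, a correlation bounded away from $\pm1$, and sample sizes $n_1,n_2$ with a convergent ratio and $\max(n_1,n_2)/m\to0$.

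The last condition cannot be dropped from that theorem. As Example~\ref{ex} shows, a nominal risk of $3\%$ becomes a true risk of $10\%$ at $n_1/m=1/3$, even for normal data. We therefore keep the model and the sampling design, but replace the $t$-type statistic by a randomized least squares statistic. The resulting plans have three properties.
\begin{itemize}
\item Their OC curve is approximated by a known normal integral, with a non-asymptotic error bound and \emph{none} of the above conditions (Theorem~\ref{thm:oc}).
\item After a small adjustment, they meet the risk requirements exactly (Corollary~\ref{cor}).
\item Under a non-degeneracy condition, their sample sizes are asymptotically minimal, stage by stage, among all valid plans (Theorem~\ref{thm:n}).
\end{itemize}
The point is that these properties hold together. Counting defectives is distribution-free but ignores the additional sample. The $t$-type plans use that sample but are only asymptotically valid, and even for $m\gg n_1$ their control sample is too large by the factor $\sigma^2I(F)\ge1$, where $\sigma^2$ is the variance and $I(F)$ the Fisher information for location.

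Section~\ref{s:pre} reviews earlier work, and Section~\ref{s:meth} describes the model and the procedure. The results are stated in Section~\ref{s:app}. Sections~\ref{s:comp} and~\ref{s:num} deal with computation and give a numerical illustration. The main proofs are in the appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Related work}

Plans for an unknown $F$ that use quantiles of an additional sample go back to \citet{SZ09}. \citet{St14} introduced the two-stage scheme with panel and batch designs, and \citet{SS19} extended the asymptotic theory to several inspections. These are the closest results. To our knowledge, neither an OC approximation that is uniform over the model nor a lower bound for the sample sizes of arbitrary valid plans has been available. For parametric models, the effect of estimation on acceptance probabilities was recently examined by \citet{Os26}.

Our construction draws on several known ideas. Adaptation to an unknown shape goes back to \citet{Stein56}, and the use of a small pilot sample for this purpose to \citet{Bi82}. Making a statistic insensitive to a nuisance parameter is the device of \citet{Ne59}. \citet{PS05} exploit equal marginals by least squares with a growing basis. The variance in Proposition~\ref{prop:ind} is the one that the plug-in theory of \citet{KP05} suggests. That efficient estimators have independent increments, so that sampling may be scheduled by information, is due to \citet{STR97} and \citet{JT97}; \citet{VBR22} produce this structure by orthogonalization. For a single mean, finite-sample validity has been combined with asymptotic efficiency by \citet{RW00}; see also \citet{ZD26}.

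\subsection{Applications in photovoltaics}

In the application behind \citet{St14}, the measurement is the power output of a solar module. The additional sample comes from the manufacturer's measurement system, whose calibration explains the unknown shift. Modules are sorted into power classes and lots are mixed, so that truncated and multimodal distributions occur. These are distributions for which $\sigma^2I(F)$ is large or infinite. In the field, neighbouring modules are measured together, and their joint law is hard to model.

\section{Method}\label{s:meth}

\subsection{Multistage acceptance sampling}

There are $L$ stages. A sampling \emph{unit} is a batch of $b\ge1$ items. Its measurements, corrected for the known degradation as in \citet{St14}, form a vector
\[
 X=(X_1,\dots,X_L)=(X^1,\dots,X^q),\qquad q=Lb,
\]
where $X_l\in\mathbb R^b$ belongs to stage $l$. The units $X(1),X(2),\dots$ are i.i.d.\ with law $P\in\mathcal P$. Here $\mathcal P$ is the set of \emph{all} laws on $\mathbb R^q$ whose one-dimensional marginals coincide. We write $F$ for this marginal, take $\tau=0$ without loss of generality, and put $\iota=1_{(-\infty,0]}$, so that $p=\int\iota\,dF$. The additional sample is independent of the units and satisfies
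\[
 Y_1,\dots,Y_m\stackrel{i.i.d.}{\sim}F(\bullet-\Delta),\qquad \Delta\in\mathbb R\text{ unknown},\quad m\ge0 .
\]

At stage $l$ a \emph{plan} measures $X_l(1),\dots,X_l(n_l)$ and then passes or rejects the lot. A rejection ends the procedure. The size $n_l$ may be chosen sequentially, and all choices may use the data seen so far and auxiliary randomization. For $L=2$ and $b=1$ this is the panel design of \citet{St14}. Independent sampling is the case $P=F^{\otimes q}$.

Let $OC_l=OC_l(P,\Delta)$ be the probability of passing all of the stages $1,\dots,l$. Thus $OC_L$ is the overall operating characteristic, and $OC_l/OC_{l-1}$ is the conditional one of stage $l$.

We specify the risks through a \emph{reference design}, consisting of numbers $0<J_1<\dots<J_L$ and $c_1,\dots,c_L\in\mathbb R$. Let $W\sim N(0,\Sigma_0)$, where $\Sigma_0=(1/J_{\max(i,j)})_{i,j\le L}$ is nonsingular, and put
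\[
 \Gamma_l(x)=\Pr(x+W_i>c_i,\ i=1,\dots,l).
\]
A plan is \emph{valid} if, for all $l$, $P\in\mathcal P$ and $\Delta$,
\begin{equation}\label{valid}
 OC_l\ge\Gamma_l(1)\ \text{ if }p\le AQL,\qquad OC_l\le\Gamma_l(0)\ \text{ if }p\ge RQL .
\end{equation}
Section~\ref{s:comp} explains how to match the design to given stage-wise risks $\alpha_l,\beta_l$. The letter $C$ denotes constants that depend only on $b$, $L$ and the reference design.

\subsection{A multistage procedure using additional data}

Fix an integer $K\ge1$, and put $k=\lceil1/(K\delta^2)\rceil$ and $K_0=1/(k\delta^2)\le K$. Cut both the panel and the additional sample into consecutive groups of size $k$, numbered $0,1,2,\dots$. The two groups numbered $0$ are the \emph{pilots}, and $\wh E$ denotes the average over the pilot units of the panel. Stage $l$ measures the panel groups $0,\dots,\nu_l$, so that $n_l=(\nu_l+1)k$, with $\nu_l$ defined below.

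\emph{Alignment.} Let $\psi=\arctan$. If $m\ge2k$ and $\wh E\psi'(X^1)\ge1/K$, put $\nu_0=\min(\lfloor m/k\rfloor-1,K^2)$ and let $\wh\Delta$ be the unique solution of
\[
 \frac1k\sum_{j=1}^k\psi(Y_j-\wh\Delta)=\wh E\psi(X^1).
\]
Otherwise put $\nu_0=0$; the additional sample is then not used.

\emph{Features.} Fix a sequence $w_1,w_2,\dots$ that exhausts $\mathbb Q^q$ and satisfies $|w_r|_\infty\le r$. Let $w_r^1$ be the first coordinate of $w_r$. For $r\le K$ and $e\le q$ we use the indicator, marginal and joint features
\[
 \iota(x^e);\qquad \cos(w_r^1x^e),\ \sin(w_r^1x^e);\qquad \cos(w_r^\top x),\ \sin(w_r^\top x).
\]
They count as distinct even if some coincide as functions. Features that differ only in the index $e$ have the same \emph{type}, and each joint feature is a type of its own. Features of one type have the same expectation under every $P\in\mathcal P$.

For a panel group $g\ge1$ and a feature $\phi$ that depends only on coordinates already measured in that group, put
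\[
 U_{g\phi}=(\text{average of $\phi$ over group }g)+\delta\zeta_{g\phi}.
\]
For the groups $1,\dots,\nu_0$ of the additional sample, define $U_{g\phi}$ likewise for the marginal features with $e=1$, evaluated at $Y_j-\wh\Delta$. The $\zeta_{g\phi}$, and the $\xi_l$ below, are auxiliary independent standard normal variables. Let $\wh\Omega$ be block diagonal, the block of a group being the empirical covariance matrix of its features under $\wh E$. Put
\[
 Q=\mathrm{Id}+K_0\wh\Omega .
\]
Then $\delta^2Q$ estimates the covariance matrix of the vector $U$.

\emph{Weights.} A vector $\theta=(\theta_{g\phi})$ is \emph{admissible} if
\begin{itemize}
\item[(C1)] over all groups, the weights of the indicator type sum to one and those of every other type sum to zero;
\item[(C2)] $\sum\theta_{g\phi}\,\wh E\phi'(X^1)=0$, where the sum extends over the groups of the additional sample and their features.
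\end{itemize}
By (C1), $\theta^\top U$ would be unbiased for $p$ if $\wh\Delta$ were equal to $\Delta$. Condition (C2) removes the first-order effect of $\wh\Delta-\Delta$.

Given $\nu_0,\dots,\nu_{l-1}$, let $v_l(\nu)$ be the minimum of $\theta^\top Q\theta$ over the admissible weights on those $U_{g\phi}$ that are available if stage $l$ measures the groups $0,\dots,\nu$. It is nonincreasing in $\nu$ and is known once the pilot units have been measured at stage $l$. Put
\[
 \nu_l=\min\{\nu\ge1: v_l(\nu)\le1/J_l\},\qquad v_l=v_l(\nu_l),
\]
and let $\tilde\theta_l$ be the corresponding minimizer.

\emph{Decision.} Put $\lambda_1=0$, $\wh p_0=0$ and $\lambda_l=(1/J_l-v_l)/(1/J_{l-1}-v_l)\in[0,1)$ for $l\ge2$. Define
\begin{equation}\label{phat}
 \wh p_l=(1-\lambda_l)\tilde\theta_l^\top U+\lambda_l\wh p_{l-1}
 +\delta\sqrt{(1-\lambda_l)(1/J_l-v_l)}\;\xi_l .
\end{equation}
This is the least squares estimator $\tilde\theta_l^\top U$, corrected for the amount by which $v_l$ undershoots $1/J_l$. The lot passes stage $l$ if
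\begin{equation}\label{rule}
 (RQL-\wh p_l)/\delta>c_l .
\end{equation}

\section{Approximations of the Operating Characteristics}\label{s:app}

\subsection{The $t$-type rule}

We first record what happens to the earlier approximation when $n_l/m$ is unrestricted. Let $b=1$ and $F=G((\bullet-\mu)/\sigma)$, with mean $\mu$, variance $\sigma^2\in(0,\infty)$ and $\tau=\mu+\sigma G^{-1}(p)$. Let $\wh\sigma_m$ be the standard deviation of the additional sample and $G_m^{-1}(p)$ a quantile estimator computed from it. The $t$-type rule passes stage $l$ if
\[
 \sum_{i\le l}\sqrt{n_i}\,(\overline X_i-\tau)/\wh\sigma_m>\gamma_l ,
\]
where $n_l$ and $\gamma_l$ are functions of the additional sample. Put $d_l=\sum_{i\le l}\sqrt{n_i}$, and let $R_n$ have the entries $\operatorname{Cor}(X_i,X_j)\min(n_i,n_j)/\sqrt{n_in_j}$. For $Z\sim N(0,R_n)$ write $\Psi_n(y)=\Pr(Z_1+\dots+Z_l>y_l,\ l\le L)$.

\begin{proposition}\label{prop:t}
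Let $m\to\infty$ and $\min_l n_l\to\infty$ in probability, and let the eigenvalues of $R_n$ stay bounded away from zero. Given the additional sample, the $t$-type rule accepts with probability
\[
 \Psi_n\bigl(\gamma+d\,[G_m^{-1}(p)-e_m]\bigr)+o_P(1),\qquad e_m=G_m^{-1}(p)-\sigma G^{-1}(p)/\wh\sigma_m .
\]
Here $R_n$ may be replaced by a consistent positive semidefinite estimator.
\end{proposition}

If $\sqrt m\,e_m=O_P(1)$ and $\max_ln_l/m\to0$, then $e_m$ can be omitted. The quotient of the cases $L=2$ and $L=1$ is then the formula of \citet[Theorem~3]{St14}. Otherwise $e_m$ matters.

\begin{example}\label{ex}
Let $F$ be normal, let $G_m^{-1}$ be the standardized sample quantile, and let $n_1/m\to\lambda$. The critical value $\gamma_1=z-\sqrt{n_1}G_m^{-1}(p)$ gives the nominal acceptance probability $1-\Phi(z)$. Now $\sqrt m\,e_m$ is asymptotically $N(0,v)$ with $v=p(1-p)/\varphi(\Phi^{-1}(p))^2-1$. Hence the true probability tends to $1-\Phi(z/\sqrt{1+\lambda v})$. At $p=RQL=0.05$ we have $v\approx3.47$, and for $\lambda=1/3$ a nominal $3\%$ becomes $10\%$.
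\end{example}

\subsection{A distribution-free approximation}

Our main result concerns the plan (\ref{rule}). It needs no assumption beyond the model.

\begin{theorem}\label{thm:oc}
For all $0<AQL<RQL<1$, $K\ge1$ and $l\le L$,
\[
 \sup_{m\ge0}\ \sup_{P\in\mathcal P}\ \sup_{\Delta\in\mathbb R}\
 \Bigl|OC_l(P,\Delta)-\Gamma_l\Bigl(\frac{RQL-p}{\delta}\Bigr)\Bigr|\le CK^8\delta .
\]
Moreover, $n_l\le J_l/(4\delta^2)+(J_l+2)k$ for all data.
\end{theorem}

\begin{remark}
The error is thus at most $CK^8n_l^{-1/2}$. For $AQL\le p\le RQL$, division gives a bound of the same form for $OC_l/OC_{l-1}$. For two stages, with $\rho=\sqrt{J_1/J_2}$,
\[
 \Gamma_2(x)=\int_{\sqrt{J_1}(c_1-x)}^\infty\Bigl[1-\Phi\Bigl(\frac{\sqrt{J_2}(c_2-x)-\rho z}{\sqrt{1-\rho^2}}\Bigr)\Bigr]\varphi(z)\,dz .
\]
This integral is of the same kind as the earlier one, but it contains no estimated quantity.
\end{remark}

\begin{corollary}\label{cor}
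There is a constant $C_1$, depending only on $b$, $L$ and the reference design, with the following property. If $\varepsilon=C_1K^8\delta\le1/4$, then the plan (\ref{rule}), run with the limits $AQL+\varepsilon\delta$ and $RQL-\varepsilon\delta$, satisfies (\ref{valid}) exactly, for every $m$.
\end{corollary}

\subsection{Minimal sample sizes}

We now fix $P$ and $\Delta$, with $0<p<1$, and let
\begin{equation}\label{regime}
 \delta\to0,\quad AQL\le p\le RQL,\quad m\delta^2\to\kappa\in[0,\infty],\quad K\to\infty,\quad K^8\delta\to0 .
\end{equation}
The regime of \citet{St14} corresponds to $\kappa=\infty$. If $F$ has an absolutely continuous density $f$ and $\chi=-f'/f\in L^2(F)$, put $I(F)=\int\chi^2dF$ and $\omega=f(\tau)^2/I(F)$. Otherwise put $I(F)=\infty$, $\chi=0$ and $\omega=0$.

A \emph{score} for stage $l$ is a pair $(s,u)$ of the following kind. The function $s=s(X_1,\dots,X_l)$ is centred and square integrable, and there is one function $a$ such that
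\[
 E(s\mid X^e)=a(X^e)\qquad\text{for all }e\le lb .
\]
The number $u$ is real, with $u=0$ if $I(F)=\infty$. Thus $s$ describes a perturbation of $P$ within $\mathcal P$, and $u$ one of $\Delta$. For $S\subset\{1,\dots,l\}$ write $X_S=(X_i)_{i\in S}$ and $s_S=E(s\mid X_S)$. For $t\in(0,\infty)^l$ let $S(y)=\{i\le l:t_i\ge y\}$, and define
\[
 \|s,u\|_t^2=\int_0^\infty Es_{S(y)}^2\,dy+\kappa\int(a+u\chi)^2dF,\qquad
 V_l(t)=\sup\frac{(\int\iota a\,dF)^2}{\|s,u\|_t^2}.
\]
The supremum extends over the scores with $0<\|s,u\|_t<\infty$, and $\infty\cdot0=\sup\emptyset=0$. The function $V_l$ is nonincreasing in each argument. Also $V_l(t)\le1/(4t_l)$, because $\|s,u\|_t^2\ge t_l\int a^2dF$.

\medskip\noindent
\textbf{Assumption U:} The equations $V_l(t_1,\dots,t_l)=1/J_l$, solved successively for $l=1,\dots,L$, have unique solutions $t_l\in(0,\infty)$.

\medskip\noindent
\textbf{Assumption M:} For $2\le e\le q$, the maximal correlation between $X^e$ and $(X^1,\dots,X^{e-1})$ is less than one.

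\medskip
Assumption M holds, for example, under independence and for every nonsingular Gaussian copula. Sufficient conditions for Assumption U follow in the next two subsections.

\begin{theorem}\label{thm:n}
Assume (\ref{regime}) and Assumption U, and let $l\le L$.
\begin{itemize}
\item[(i)] The plans of Theorem~\ref{thm:oc} and Corollary~\ref{cor} satisfy $\delta^2n_l\to t_l$ in probability.
\item[(ii)] If $\kappa=\infty$, let Assumption M hold as well. Consider any plans that satisfy (\ref{valid}), exactly or up to a uniform $o(1)$. If their sample sizes $n_i'$ obey, under $(P,\Delta)$,
\[
 \delta^2n_i'\le t_i+o_P(1)\quad(i<l),\qquad \delta^2n_l'\le t'+o_P(1),
\]
then $t'\ge t_l$.
\end{itemize}
\end{theorem}

So no valid plan has an asymptotically smaller control sample. Among the valid plans that match this control sample, none has a smaller first inspection sample, and so on.

\subsection{Independent sampling}

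\begin{proposition}\label{prop:ind}
If $P=F^{\otimes q}$, or if $l=b=1$, then with $T=b(t_1+\dots+t_l)$,
\[
 V_l(t)=\frac{\omega}{T}+\frac{p(1-p)-\omega}{T+\kappa}.
\]
In particular, Assumption U holds under independent sampling if $\omega>0$.
\end{proposition}

\begin{remark}
Let $b=1$. For $\kappa=0$ we get $t_1=J_1p(1-p)$, the value for inspection by attributes. For $\kappa=\infty$ we get $t_1=J_1f(\tau)^2/I(F)$. The formula of \citet{St14}, evaluated at the true quantiles, gives
\[
 \frac{J_1}{(G^{-1}(RQL)-G^{-1}(AQL))^2}\sim J_1\sigma^2f(\tau)^2\delta^{-2}
\]
if $f$ is positive and continuous at $\tau$. The ratio of the two sizes is $\sigma^2I(F)$. It equals one only for the normal law, and it is unbounded over normal mixtures. If $I(F)=\infty$, as for truncated normal laws, and $\kappa=\infty$, then (\ref{vconv}) in the appendix even gives $n_1=o_P(\delta^{-2})$.
\end{remark}

\subsection{Dependent sampling and spatial batches}

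\begin{proposition}\label{prop:dep}
Let $\omega>0$ and let Assumption M hold. Given positive solutions of the preceding equations, the $l$th equation in Assumption U has a positive solution. It is unique for all but countably many values of $J_l$, and it is always unique if $b=1$ and $l\le2$.
\end{proposition}

For the two-stage panel design, Theorem~\ref{thm:n} therefore holds whenever $\omega>0$ and the maximal correlation of the two measurements is less than one. For batches, no random effects model is required.

\section{Computational aspects}\label{s:comp}

The reference design does not depend on the data. For given risks with $\alpha_l+\beta_l<1$ one solves
\[
 \Gamma_l(1)=\prod_{i\le l}(1-\alpha_i),\qquad\Gamma_l(0)=\prod_{i\le l}\beta_i .
\]
With $z_\alpha=\Phi^{-1}(1-\alpha)$, this gives $J_1=(z_{\alpha_1}+z_{\beta_1})^2$ and $c_1=z_{\beta_1}/\sqrt{J_1}$. For $l\ge2$ and $J_l>J_{l-1}$, the first equation determines $c_l$. Then $\Gamma_l(0)$ is continuous in $J_l$ and tends to zero as $J_l\to\infty$. So either the second equation can be solved, or every $J_l>J_{l-1}$ gives a smaller consumer risk than requested. Stage $l$ is carried out as follows.

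\medskip\noindent{\sc Algorithm:}
\begin{enumerate}
\item Measure the $k$ pilot units. If $l=1$, compute $\nu_0$ and $\wh\Delta$.
\item Find $\nu_l$ by bisection. Each $v_l(\nu)$ is the value of a strictly convex quadratic program with linear equality constraints and $O(K^3)$ variables.
\item Measure the groups $1,\dots,\nu_l$, compute (\ref{phat}) and apply (\ref{rule}).
\end{enumerate}

\section{Numerical illustration}\label{s:num}

Take normal measurements, $b=1$, $AQL=2\%$, $RQL=5\%$ and $\alpha_1=\beta_1=3\%$. Evaluating Proposition~\ref{prop:ind} at $p=3.5\%$ and $\kappa=m\delta^2$ gives the following first-order values of the minimal control sample size. They come from the limit formula and are not simulation results.
\begin{center}
\begin{tabular}{lcccccc}\hline
$m$&0&250&500&1000&5000&$\infty$\\
$t_1/\delta^2$&531&348&233&151&103&94\\\hline
\end{tabular}
\end{center}
For $m=250$ and $m=500$, \citet[Table~1]{St14} reports mean control sample sizes between $79$ and $94$. The values above indicate that sizes of this order call for several thousand additional measurements, in line with Example~\ref{ex}.

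\section{Discussion}

A control-inspection scheme can have an essentially distribution-free OC curve at no asymptotic cost in sample size. The results have some limitations. The constants and the power $K^8$ are not optimized, and we do not claim that the bound is numerically useful for the values of $\delta$ in current practice. The plans are randomized. The additional sample is taken to be i.i.d., although Proposition~\ref{prop:t} uses only its independence of the panel and the consistency of $\wh\sigma_m$. Finally, Theorem~\ref{thm:n} concerns bounds on the sample size that hold with probability tending to one. Fully sequential plans may have a smaller expected sample size.

\section*{Appendix: Proofs}

We use the following published results.
\begin{itemize}
\item[(F1)] Let $Z$ be a sum of independent centred vectors $Z_j\in\mathbb R^L$ with $\operatorname{Cov}Z=\mathrm{Id}$. Then $|\Pr(Z\in A)-N(0,\mathrm{Id})(A)|\le(42L^{1/4}+16)\sum E|Z_j|^3$ for all convex Borel sets $A$ \citep{Ra19}.
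\item[(F2)] Let $P_\vartheta$ be differentiable in quadratic mean (DQM) at $0$ with score $s$. The law of a statistic is then DQM, and its score is the conditional expectation of $s$. For $n$ i.i.d.\ observations, with $\vartheta\to0$ and $n\vartheta^2=O(1)$, the log-likelihood ratio is $\vartheta\sum s-n\vartheta^2Es^2/2+o_P(1)$. A location family with $I(F)<\infty$ is DQM with score $\chi$.
\item[(F3)] If $(Z_n,dQ_n/dP_n)\to(Z,\Lambda)$ in law under $P_n$ and $E\Lambda=1$, then $Q_n$ is contiguous to $P_n$, and under $Q_n$ the law of $Z_n$ tends to $E[1\{Z\in\bullet\}\Lambda]$.
\end{itemize}
For (F2) and (F3) see \citet[Chapters 6, 7 and 25]{vdV98}. We also use that trigonometric polynomials with rational frequencies are dense in $L^2$ of any law on a Euclidean space, by the uniqueness theorem for Fourier transforms.

\begin{proof}[Proof of Proposition~\ref{prop:t}]
Put $\overline X_i^*=\sqrt{n_i}(\overline X_i-\mu)/\sigma$. Stage $l$ is passed if and only if
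\[
 (\sigma/\wh\sigma_m)\sum_{i\le l}\overline X_i^*>\gamma_l+d_l[G_m^{-1}(p)-e_m].
\]
Passing to subsequences, we may assume that $\wh\sigma_m\to\sigma$ and $\min_ln_l\to\infty$ almost surely. Given the additional sample, $(\overline X_i^*)_i$ is a sum of independent centred vectors with covariance $R_n$. Lindeberg's condition holds, since it holds in each coordinate. Along any further subsequence with $R_n\to R$, the left-hand sides thus have a nonsingular normal limit. By P\'olya's theorem the orthant probabilities converge uniformly in the thresholds. The function $\Psi_n$, computed from $R_n$ or from a consistent estimator, has the same uniform limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oc}]
We define all quantities as if every stage were carried out, which does not change $OC_l$. Weight vectors are extended by zeros to the index set of stage $L$.

\emph{Step 1: sizes.} Give the weight $1/\nu$ to one stage-$l$ indicator in each of the groups $1,\dots,\nu$. This is admissible, so
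\begin{equation}\label{crude}
 v_l(\nu)\le(1+K_0/4)/\nu .
\end{equation}
Hence $\nu_l\le J_l(1+K_0/4)+1$, which gives the bound on $n_l$. There are at most $CK^2$ groups, each with at most $CK$ features.

\emph{Step 2: the estimated covariance is $\Sigma_0$.} By (\ref{phat}), $\wh p_l=\theta_l^\top U+\delta\,y_l^\top\xi$. Here $\theta_l$ is a convex combination of $\tilde\theta_1,\dots,\tilde\theta_l$, and $y_l$ is supported on the first $l$ coordinates. Put $M_{ij}=\theta_i^\top Q\theta_j+y_i^\top y_j$. We claim that $M=\Sigma_0$.

The admissible sets are affine and increase with $l$. Thus $\tilde\theta_l^\top Q\theta_i=v_l$ for $i\le l$. Clearly $M_{11}=1/J_1$. By induction, for $i<l$,
\begin{align*}
 M_{li}&=v_l+\lambda_l(1/J_{l-1}-v_l)=1/J_l,\\
 M_{ll}&=v_l+\lambda_l^2(1/J_{l-1}-v_l)+(1-\lambda_l)(1/J_l-v_l)=1/J_l .
\end{align*}
Since $Q\ge\mathrm{Id}$, we also obtain $|\theta_l|_2\le C$, and then $|\theta_l|_1\le CK^{3/2}$ by Step 1.

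\emph{Step 3: the pilots.} Consider the pilot averages of all features, of their pairwise products, and of $\psi(X^1)$ and $\psi'(X^1)$. If $m\ge2k$, include those of $\psi(Y_j-\Delta)$ and $\psi'(Y_j-\Delta)$. Let $\eta$ be the largest absolute deviation of these averages from their expectations. There are at most $CK^2$ functions, all bounded by $2$. Hoeffding's inequality and a union bound give
\begin{equation}\label{eta}
 E\eta^2\le C\log(2K)/k\le CK^2\delta^2 .
\end{equation}
Let $\mathcal E=\{K^4\eta\le c_0\}$, with a constant $c_0<1/12$ chosen in Step 4. Markov's inequality gives $\Pr(\mathcal E^c)\le CK^5\delta$.

Suppose that $\mathcal E$ holds and $\nu_0>0$. Put $D=\Delta-\wh\Delta$ and $H(x)=k^{-1}\sum_{j\le k}\psi(Y_j-\Delta+x)$. Then $|H(D)-H(0)|\le2\eta$ and $H'(0)\ge1/K-2\eta\ge1/(2K)$. For $|x|\le1$ we have $\psi'(y+x)\ge\psi'(y)/3$, and hence $H'(x)\ge1/(6K)>2\eta$. Since $H$ is increasing,
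\begin{equation}\label{D}
 |D|\le12K\eta .
\end{equation}

\emph{Step 4: conditional moments.} Condition on both pilots, including all $q$ coordinates of the pilot units, and assume $\mathcal E$. The sizes, the weights and $\wh\Delta$ are now fixed, while the remaining data keep their law. Put $Z_l=(p-\wh p_l)/\delta$. By (C1),
\[
 -\delta\,EZ_l=\sum\theta_{l,g\phi}\int[\phi(x+D)-\phi(x)]\,dF(x),
\]
where the sum runs over the groups of the additional sample. It is empty if $\nu_0=0$. The derivative of a marginal feature is another marginal feature times a factor of modulus at most $K$. So $|\int\phi'dF-\wh E\phi'|\le K\eta$ and $|\phi''|\le K^2$. Taylor's formula, (C2) and (\ref{D}) yield
\[
 |EZ_l|\le\delta^{-1}|\theta_l|_1\bigl(K\eta|D|+K^2D^2\bigr)\le CK^6\eta^2/\delta .
\]

The true covariance matrix of $U$ is $\delta^2(\mathrm{Id}+K_0\Omega)$, with $\Omega$ block diagonal. The entries of $\Omega-\wh\Omega$ have modulus at most $3\eta$ in the panel blocks, and at most $3\eta+4K|D|\le CK^2\eta$ in the others. The blocks have order at most $CK$, so $K_0\|\Omega-\wh\Omega\|_{op}\le CK^4\eta$. By Step 2,
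\[
 \|\operatorname{Cov}Z-\Sigma_0\|_{op}\le CK^4\eta .
\]
Choose $c_0$ so small that, on $\mathcal E$, this is at most half the smallest eigenvalue of $\Sigma_0$.

\emph{Step 5: normal approximation.} The vector $Z-EZ$ is a sum of independent centred terms: one for each unit, one for each additional measurement, and a Gaussian term. The Gaussian term can be split into many independent pieces, whose third moments have an arbitrarily small sum. Each other term has norm at most $C\max_l|\theta_l|_1/(k\delta)\le CK^{5/2}\delta$, and the second moments sum to at most $\operatorname{tr}\operatorname{Cov}Z\le C$. By (F1), the law of $Z$ is within $CK^{5/2}\delta$ of $N(EZ,\operatorname{Cov}Z)$ on convex sets. By Pinsker's inequality, this normal law is within $C(|EZ|+\|\operatorname{Cov}Z-\Sigma_0\|_{op})$ of $N(0,\Sigma_0)$ in total variation.

With $x=(RQL-p)/\delta$, the first $l$ stages are passed if and only if $x+Z_i>c_i$ for $i\le l$. This is a convex condition on $Z$. Averaging over the pilots and using (\ref{eta}),
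\[
 |OC_l-\Gamma_l(x)|\le\Pr(\mathcal E^c)+C\,E\bigl[K^{5/2}\delta+K^4\eta+K^6\eta^2/\delta\bigr]\le CK^8\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $\Gamma_l$ is the distribution function of $\max_{i\le l}(c_i-W_i)$. As $\Sigma_0$ is nonsingular, it has a positive continuous derivative. Let $c>0$ be a lower bound for all $\Gamma_l'$ on $[-1,2]$, and put $C_1=C/c$ with $C$ from Theorem~\ref{thm:oc}. For the modified limits, the argument of $\Gamma_l$ is at most $-\varepsilon$ if $p\ge RQL$, and at least $1+\varepsilon$ if $p\le AQL$. The resulting margin $c\varepsilon=CK^8\delta$ covers the approximation error.
\end{proof}

Theorem~\ref{thm:n} requires three lemmas. Fix $t\in(0,\infty)^l$. A \emph{pattern} is a nonempty set $S$ for which $\pi_S$, the length of $\{y>0:S(y)=S\}$, is positive. The full set $[l]=\{1,\dots,l\}$ is a pattern.

A \emph{rule} $h=(h_0,(h_S)_S)$ consists of finite linear combinations of features, with $K$ unrestricted, whose coefficients together satisfy (C1). The component $h_S$ uses features that depend on $X_S$ only. The component $h_0$ uses marginal features of $x^1$ and satisfies $\int h_0'\,dF=0$, with $h_0=0$ if $\kappa=0$. Put
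\[
 v(h)=\sum_S\Var(h_S)/\pi_S+\Var(h_0)/\kappa,
\]
where the last term is omitted if $\kappa\in\{0,\infty\}$.

\begin{lemma}\label{lem:dual}
We have $\inf_hv(h)=V_l(t)$, and there is a score with $\int\iota a\,dF=\|s,u\|_t^2=V_l(t)$. If $V_l(t)>0$, its inner product with any score $(\bar s,\bar u)$ of finite norm is $\int\iota\bar a\,dF$.
\end{lemma}

We call this score \emph{least favourable}.

\begin{proof}
For any score, $E[\phi s]$ depends only on the type of $\phi$. Also $u\int h_0\chi\,dF=u\int h_0'dF$. So (C1) implies
\begin{equation}\label{weak}
 \int\iota a\,dF+u\int h_0'\,dF=\sum_SE[h_Ss_S]+\int h_0(a+u\chi)\,dF .
\end{equation}
The Cauchy--Schwarz inequality gives $V_l(t)\le v^*:=\inf_hv(h)$.

After centring, the rules form an affine subset of the Hilbert space of tuples of centred $L^2$ functions with squared norm $v$. (The component $h_0$ is dropped if $\kappa\in\{0,\infty\}$.) Let $h^*$ be the point of least norm in its closure. Put $g_S=h_S^*/\pi_S$ and $s=g_{[l]}$. Put $g_0=h_0^*/\kappa$ if $0<\kappa<\infty$, and $g_0=0$ if $\kappa=\infty$. The point $h^*$ is orthogonal to all differences of rules, and we use three kinds of them.

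First, put a joint feature of $X_S$ in component $[l]$ and its negative in component $S$. By density, $g_S=s_S$.

Second, put $\phi(x^e)-\phi(x^1)$ in component $[l]$, for a marginal feature $\phi$. This shows that $E(s\mid X^e)=a(X^e)$ with one function $a$.

Third, if $\kappa>0$, put a trigonometric polynomial $\phi$ with $\int\phi'dF=0$ in component $0$, and $-\phi(x^1)$ in component $[l]$. This gives $\int(g_0-a)\phi\,dF=0$. A linear functional that vanishes on the kernel of another is a multiple of it. So there is a number $u$ with
\[
 \int(g_0-a)\phi\,dF=u\int\phi'dF
\]
for all trigonometric polynomials with rational frequencies, and by continuity for all frequencies. If $u=0$, then $g_0=a$. If $u\ne0$, comparing Fourier transforms shows that the distributional derivative of the measure $F$ is the finite measure $-u^{-1}(g_0-a)F$. Then $F$ has an absolutely continuous density with $-f'/f=(g_0-a)/u\in L^2(F)$. In both cases $g_0=a+u\chi$. If $\kappa=0$, put $u=0$.

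Thus $(s,u)$ is a score with $\|s,u\|_t^2=v^*$. The inner product of $h^*$ with any rule equals $v^*$. For the rule consisting of $\iota(x^1)$ in component $[l]$, this reads $\int\iota a\,dF=v^*$. Hence $V_l(t)\ge v^*$.

Finally, the inequality $(\int\iota(a+z\bar a)\,dF)^2\le V_l(t)\|s+z\bar s,u+z\bar u\|_t^2$ holds for all real $z$, with equality at $z=0$. Comparing derivatives at $z=0$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:ext}
Let Assumption M hold. If $(s,u)$ is a score for stage $l-1$, then $s=\bar s_{[l-1]}$ for a score $(\bar s,u)$ for stage $l$. Further, there is a bounded linear map $\mathcal R$ from the centred functions in $L^2(F)$ to those in $L^2(X_1,\dots,X_l)$ with $E(\mathcal Ra\mid X^e)=a(X^e)$ for $e\le lb$.
\end{lemma}

\begin{proof}
Write $X^{<e}=(X^1,\dots,X^{e-1})$. On the centred functions in $L^2(F)$, the operator $A\phi=E[E(\phi(X^e)\mid X^{<e})\mid X^e=\bullet]$ has norm less than one. Given centred functions $s(X^{<e})$ and $a$, put
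\[
 \phi=(\mathrm{Id}-A)^{-1}\bigl(a-E(s\mid X^e=\bullet)\bigr),\qquad \bar s=s+\phi(X^e)-E(\phi(X^e)\mid X^{<e}).
\]
Then $E(\bar s\mid X^{<e})=s$ and $E(\bar s\mid X^e)=a(X^e)$, and $\bar s$ is a bounded linear function of $(s,a)$. Iterate over $e$, starting from the given score or from $a(X^1)$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $(s,u)$ be a score for stage $l$ with finite norm. If $\kappa=\infty$, let Assumption M hold. There are laws $P_\vartheta\in\mathcal P$, with marginals $F_\vartheta$, such that:
\begin{itemize}
\item[(a)] the law of $(X_1,\dots,X_l)$ is DQM with score $s$ at its law under $P$, and $F_\vartheta(0)=p+\vartheta\int\iota a\,dF+o(\vartheta)$;
\item[(b)] $F_\vartheta(\bullet-\Delta-\vartheta u)$ is DQM with score $a+u\chi$, and it does not depend on $\vartheta$ if $\kappa=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We first find scores $(s_\vartheta,u)$ with $s_\vartheta\to s$ in $L^2$, with marginal functions $a_\vartheta$, and laws $F_\vartheta$ such that (b) holds and
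\begin{equation}\label{tv}
 \|F_\vartheta-(1+\vartheta a_\vartheta)F\|_{TV}=o(\vartheta^2).
\end{equation}
We use the following observation. If centred functions $z_\vartheta$ converge to $z$ in $L^2$, their squares are uniformly integrable. Hence
\[
 E(1+\vartheta z_\vartheta)_-\le\vartheta^2Ez_\vartheta^21\{|\vartheta z_\vartheta|>1\}=o(\vartheta^2).
\]
Since $|\sqrt{(1+x)_+}-1|\le|x|$, the law with density proportional to $(1+\vartheta z_\vartheta)_+$ is DQM with score $z$.

If $\kappa<\infty$, take $s_\vartheta=s$ and $F_\vartheta\propto(1+\vartheta a)_+F$. The observation gives (\ref{tv}), and it gives (b) if $u=0$. If $u\ne0$, then $I(F)<\infty$, and (b) follows from (F2) because translations are isometric and strongly continuous on $L^2(dx)$.

If $\kappa=\infty$, then $a=-u\chi$. Take $F_\vartheta=F(\bullet+\vartheta u)$, so that (b) holds. By (F2), the part of $F_\vartheta$ singular to $F$ has mass $o(\vartheta^2)$, and $r_\vartheta=2(\sqrt{dF_\vartheta/dF}-1)/\vartheta\to a$ in $L^2(F)$. Let $a_\vartheta$ be the centred version of $(r_\vartheta+\vartheta r_\vartheta^2/4)1\{|\vartheta r_\vartheta|\le1\}$. Uniform integrability of $r_\vartheta^2$ gives (\ref{tv}) and $a_\vartheta\to a$ in $L^2$. Put $s_\vartheta=s+\mathcal R(a_\vartheta-a)$.

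In both cases, let $\tilde P_\vartheta$ be the law of $(X_1,\dots,X_l)$ with density proportional to $(1+\vartheta s_\vartheta)_+$ under $P$. It is DQM with score $s$. By the observation and (\ref{tv}), each of its marginals is within $o(\vartheta^2)$ of $F_\vartheta$ in total variation. Using a maximal coupling, change each coordinate with probability $o(\vartheta^2)$ so that its law becomes exactly $F_\vartheta$. This moves the joint law by $o(\vartheta)$ in Hellinger distance and therefore preserves DQM. Fill the remaining coordinates with copies of $X^1$ to obtain $P_\vartheta$. The expansion of $F_\vartheta(0)$ follows from (\ref{tv}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}(i)]
Under (\ref{regime}) we have $K_0/K\to1$. Since $\int\psi'dF>0$, also $\nu_0/K\to\kappa$ in probability. Assume inductively that $\nu_i/K\to t_i$ in probability for $i<l$. Fix $y>0$, and put $t=(t_1,\dots,t_{l-1},y)$ and $\nu=\lceil yK\rceil$. We show that
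\begin{equation}\label{vconv}
 v_l(\nu)\to V_l(t)\quad\text{in probability}.
\end{equation}
Let $N_S$ be the number of panel groups $g\ge1$ measured at exactly the stages in $S\subset[l]$. Then $N_S/K\to\pi_S$ in probability for every nonempty $S$.

For the upper bound, fix a rule $h$. Its features are eventually available. If $\kappa>0$, choose a small rational $w$ such that $\phi(x)=\sin(wx)$ has $\int\phi'dF\ne0$. Move the multiple $(\wh Eh_0'/\wh E\phi')\phi$ from $h_0$ to $h_{[l]}$. The coefficient is $o_P(1)$, and (C2) now holds. Divide the coefficients of $h_S$ evenly among the $N_S$ groups, and those of $h_0$ among the $\nu_0$ additional groups. The resulting $\theta$ is admissible and has $|\theta|_2^2=O_P(1/K)$. By the law of large numbers, $\theta^\top Q\theta\to v(h)$ in probability. Lemma~\ref{lem:dual} gives $v_l(\nu)\le V_l(t)+o_P(1)$.

For the lower bound we may assume $V=V_l(t)>0$. Let $\theta$ attain $v_l(\nu)$, and put $h_g=\sum_\phi\theta_{g\phi}\phi$. By (\ref{crude}), $|\theta|_2=O(1)$ and $|\theta|_1=O(K^{3/2})$. Let $h_0$ be the sum of the $h_g$ over the additional groups. By (C2) and (\ref{eta}),
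\[
 \Bigl|\int h_0'dF\Bigr|\le|\theta|_1K\eta=o_P(1),\qquad
 K_0\sum_g\Var(h_g)\le v_l(\nu)+O(K^2\eta)=v_l(\nu)+o_P(1),
\]
where the variances are taken under $P$ with $\theta$ held fixed. Identity (\ref{weak}) uses only (C1), so it holds with groups in place of patterns. Apply it to the least favourable score. The Cauchy--Schwarz inequality gives
\[
 (V+o_P(1))^2\le\bigl(v_l(\nu)+o_P(1)\bigr)\,\frac1{K_0}\Bigl[\sum_SN_SEs_S^2+\nu_0\int(a+u\chi)^2dF\Bigr].
\]
The term in square brackets, divided by $K_0$, tends to $V$; recall that $a+u\chi=0$ if $\kappa=\infty$. This proves (\ref{vconv}).

By monotonicity and Assumption U, the limit in (\ref{vconv}) exceeds $1/J_l$ for $y<t_l$ and is less than $1/J_l$ for $y>t_l$. Hence $\nu_l/K\to t_l$ and $\delta^2n_l=(\nu_l+1)/K_0\to t_l$ in probability. The sample sizes depend on the quality limits only through their difference, which Corollary~\ref{cor} multiplies by $1-2\varepsilon\to1$.
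\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}(ii)]
Suppose that $t'<t_l$. We may assume $t'>0$. Put $t^*=(t_1,\dots,t_{l-1},t')$ and $J_i^*=1/V_i(t_1^*,\dots,t_i^*)$. Then $J_i^*=J_i$ for $i<l$, and $0<J_l^*<J_l$. Pass to a subsequence along which $(RQL-p)/\delta\to x$.

\emph{Step 1: fixed sample sizes.} Choose nonrandom $\bar n_i$ with $\delta^2\bar n_i\to t_i^*$ and $\Pr(n_i'\le\bar n_i)\to1$. Let $\mathcal F_i$ be generated by the additional sample, the randomization, and the $X_r(j)$ with $r\le i$ and $j\le\bar n_r$. The events
\[
 G_i=\{n_r'\le\bar n_r,\ r\le i\},\qquad A_i=G_i\cap\{\text{stages }1,\dots,i\text{ are passed}\}
\]
belong to $\mathcal F_i$, where $n_r'=0$ if stage $r$ is not reached. Moreover, $A_i\subset A_{i-1}$.

\emph{Step 2: the limit experiment.} Let $(s^i,u^i)$, with marginal function $a^i$, be least favourable for stage $i$ at $(t_1^*,\dots,t_i^*)$. Put
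\[
 \Xi_i=\delta\sum_js^i_{\{r\le i:\,\bar n_r\ge j\}}(X(j))+\delta\sum_{j\le m}(a^i+u^i\chi)(Y_j-\Delta).
\]
For $r\le i$, the covariance of $\Xi_r$ and $\Xi_i$ tends to the stage-$r$ inner product of $(s^r,u^r)$ and $(s^i_{[r]},u^i)$. By Lemma~\ref{lem:dual} this equals $\int\iota a^idF=1/J_i^*$. By the central limit theorem, $T_i^*=x-\Xi_i$, $i\le l$, are thus asymptotically jointly normal with means $x$ and covariances $1/J^*_{\max(r,i)}$. Along a further subsequence, $(T_i^*,1_{A_i})_{i\le l}$ converges in law. We use the same symbols for the limit.

Take the path of Lemma~\ref{lem:path} for $(s^i,u^i)$ at $\vartheta=(x-y)J_i^*\delta$, with shift $\Delta+\vartheta u^i$. Then $(RQL-F_\vartheta(0))/\delta\to y$. By (F2), the likelihood ratio on $\mathcal F_i$ converges, jointly with the above variables, to
\[
 \Lambda_i^*(y)=\exp\{(y-x)J_i^*(T_i^*-x)-(y-x)^2J_i^*/2\}.
\]
By (F3), the probability of $G_i$ still tends to one along the path, and $OC_i$ tends to $E[1_{A_i}\Lambda_i^*(y)]$. Apply (\ref{valid}) for $y>1$ and for $y<0$, and let $y\to1$ and $y\to0$, respectively. This gives
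\begin{equation}\label{np}
 E[1_{A_i}\Lambda_i^*(1)]\ge\Gamma_i(1),\qquad E[1_{A_i}\Lambda_i^*(0)]\le\Gamma_i(0),\qquad i\le l .
\end{equation}

\emph{Step 3: adding information.} Let $\xi$ be standard normal and independent of all limit variables. Put $T_i=T_i^*$ for $i<l$, and
\[
 T_l=x+\bigl[J_l^*(T_l^*-x)+\sqrt{J_l-J_l^*}\;\xi\bigr]/J_l .
\]
Then $(T_i)_{i\le l}$ has the law of $(x+W_i)_{i\le l}$. Define $\Lambda_i(y)$ like $\Lambda_i^*(y)$, with $(J_i,T_i)$ in place of $(J_i^*,T_i^*)$. The quotient $\Lambda_l(y)/\Lambda_l^*(y)$ is a function of $\xi$ with mean one, so (\ref{np}) also holds for $\Lambda_i$. Weighting by $\Lambda_i(y)$ moves the means of $T_1,\dots,T_i$ to $y$. Hence $B_i=\{T_r>c_r,\ r\le i\}$ satisfies $E[1_{B_i}\Lambda_i(y)]=\Gamma_i(y)$.

\emph{Step 4: the Neyman--Pearson argument.} We show by induction that $A_i=B_i$ almost surely, where $A_0=B_0$ is the sure event. We have $\Lambda_i(1)/\Lambda_i(0)=e^{J_i(T_i-1/2)}$. Since $A_i\subset A_{i-1}=B_{i-1}$,
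\[
 (1_{B_i}-1_{A_i})\bigl(\Lambda_i(1)-e^{J_i(c_i-1/2)}\Lambda_i(0)\bigr)\ge0 .
\]
By (\ref{np}) the expectation of this product is at most zero. The second factor is almost surely nonzero, so $A_i=B_i$.

In particular $A_l=B_l$. Now condition on the limit variables of Step 2. They determine $A_l$. But on $B_{l-1}$, which has positive probability, the conditional probability of $B_l$ lies strictly between $0$ and $1$, because $J_l>J_l^*$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
In both cases the variables $a(X^e)$, $e\le lb$, are orthogonal. Bessel's inequality gives $Es_S^2\ge b|S|\int a^2dF$, with equality for $s=\sum_ea(X^e)$. Split $a=a_\parallel+a_\perp$ into a multiple of $\chi$ and a part orthogonal to $\chi$. For given $a$, the smallest squared norm of a score is then $T\|a_\parallel\|^2+(T+\kappa)\|a_\perp\|^2$. If $I(F)<\infty$, then $\int\iota\chi\,dF=-f(\tau)$. So in all cases the two parts of $\iota-p$ have the squared norms $\omega$ and $p(1-p)-\omega$. Maximizing over $a$ gives the formula.
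\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
For $\lambda\ge1$ we have $\|s,u\|_{\lambda t}^2\le\lambda\|s,u\|_t^2$, so $V_l(\lambda t)\ge V_l(t)/\lambda$. Together with monotonicity, this shows that $V_l$ is continuous. It tends to zero as $t_l\to\infty$.

Now let $t_l\to0$. For $l=1$, the score $(\mathcal R\chi,-1)$ shows that $V_1\to\infty$. For $l\ge2$, extend the least favourable score of stage $l-1$ by Lemma~\ref{lem:ext}. Its squared norm tends to $1/J_{l-1}$, so $\liminf V_l\ge1/J_{l-1}>1/J_l$. Hence a solution exists. A monotone function takes at most countably many values more than once, which gives the second claim.

Let $b=1$. For $l=1$, uniqueness follows from Proposition~\ref{prop:ind}. Suppose that $V_2(t_1,y')=V_2(t_1,y'')>0$ with $y'<y''$, and let $(s,u)$ be least favourable at $(t_1,y'')$. Its norm at $(t_1,y')$ cannot be smaller. So $Es_{S\cup\{2\}}^2=Es_S^2$ for $S=\emptyset$ or for $S=\{1\}$. In the first case $a=0$. In the second case $s=a(X^1)$, so $E(a(X^1)\mid X^2)=a(X^2)$, and Assumption M again forces $a=0$. This contradicts $\int\iota a\,dF>0$.
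\end{proof}

\begin{thebibliography}{99}
\bibitem[Bickel(1982)]{Bi82} Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Jennison and Turnbull(1997)]{JT97} Jennison, C. and Turnbull, B.W. (1997). Group-sequential analysis incorporating covariate information. \emph{J. Amer. Statist. Assoc.} 92, 1330--1341.
\bibitem[Klaassen and Putter(2005)]{KP05} Klaassen, C.A.J. and Putter, H. (2005). Efficient estimation of Banach parameters in semiparametric models. \emph{Ann. Statist.} 33, 307--346.
\bibitem[Neyman(1959)]{Ne59} Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.
\bibitem[Osan(2026)]{Os26} Osan, R. (2026). Precision follows the decision: how well an acceptance probability is known for mean-spread release rules. arXiv:2610.15194.
\bibitem[Peng and Schick(2005)]{PS05} Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. \emph{J. Multivariate Anal.} 95, 385--409.
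\bibitem[Rai\v{c}(2019)]{Ra19} Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} 25, 2824--2853.
\bibitem[Romano and Wolf(2000)]{RW00} Romano, J.P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\bibitem[Scharfstein et~al.(1997)]{STR97} Scharfstein, D.O., Tsiatis, A.A. and Robins, J.M. (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. \emph{J. Amer. Statist. Assoc.} 92, 1342--1350.
\bibitem[Sommer and Steland(2019)]{SS19} Sommer, A. and Steland, A. (2019). Multistage acceptance sampling under nonparametric dependent sampling designs. \emph{J. Statist. Plann. Inference} 199, 89--113.
\bibitem[Stein(1956)]{Stein56} Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 187--195.
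\bibitem[Steland(2014)]{St14} Steland, A. (2014). Sampling plans for control-inspection schemes under independent and dependent sampling designs with applications to photovoltaics. arXiv:1402.2468.
\bibitem[Steland and Z\"ahle(2009)]{SZ09} Steland, A. and Z\"ahle, H. (2009). Sampling inspection by variables: nonparametric setting. \emph{Statist. Neerlandica} 63, 101--123.
\bibitem[van der Vaart(1998)]{vdV98} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Van Lancker et~al.(2022)]{VBR22} Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.
\bibitem[Zhu and Duchi(2026)]{ZD26} Zhu, Y. and Duchi, J.C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
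\end{thebibliography}

\end{document}
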